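\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zh}{\widehat z}
\newcommand{\bh}{\widehat b}
\newcommand{\zs}{z^\star}
\newcommand{\qs}{q^\star}
\newcommand{\Cvar}{\mathrm{CVaR}_\beta}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newdefinition{rmk}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}
\title{The price of learning the biasing density in risk-averse optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Importance sampling reduces the cost of minimizing the Conditional Value-at-Risk if one knows where the tail scenarios lie. Pieraccini and Vanzan locate them with a certified reduced-order model, and suggest learning them from full-order evaluations instead. We determine how much such learning can achieve for strongly convex losses with bounded gradients. The algorithm is given $J$ biasing densities, an unknown one of which has second moment at most $V$ for the risk region of the minimizer. Nothing is assumed about the risk regions of other points. For a tail probability $\alpha\le1/2$, $V\ge4$ and $M,J\ge1/\alpha$, the smallest normalized mean square distance to the minimizer achievable with $M$ evaluations, in the worst case over losses and densities, is
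\[
\min\left\{\frac1{\alpha M},\ \frac VM+\frac{\log J}{(\alpha M)^2\,\log\!\big(e+\frac{\log J}{\alpha^2VM}\big)}\right\}
\]
up to universal constants. Only evaluations of the loss and its gradient are counted. The upper bound needs no knowledge of $V$, no smoothing and no condition on the distribution of the loss near its quantile. The lower bound holds for all algorithms, already for losses that are quadratic in a scalar decision variable.
\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the risk-averse problem
\begin{equation}\label{eq:model}
\min_{z\in\C}\ \Cvar[f(z,\xi)].
\end{equation}
Here $\C$ is a nonempty closed convex subset of a separable Hilbert space, the random input $\xi$ has a known density $\rho$ on $\Gamma\subset\R^N$, and $f(\cdot,\xi)$ is $\mu_f$-strongly convex with gradient bounded by $C_f$. We write $\zs$ for the minimizer and $\alpha:=1-\beta$ for the tail probability. In PDE-constrained optimization, evaluating $f$ and $\nabla f$ takes a state solve and an adjoint solve, so the number $M$ of evaluations is a natural measure of cost. The gradient of the objective depends only on the \emph{risk region}, where $f(z,\cdot)$ is at least its $\beta$ quantile. Sampling from $\rho$ therefore inflates the second moment of a stochastic gradient by a factor $1/\alpha$.

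Pieraccini and Vanzan \cite{PV}, building on \cite{HKTW}, reduce this factor with a reduced-order model (ROM). At every iterate, the ROM and its error bound give a set that contains the risk region. If this set has probability $w$, sampling from it replaces $1/\alpha$ by $w/\alpha$. Certified ROMs exist only for particular problems, and \cite[Section 5]{PV} proposes, as a direction for research, to learn the biasing density from the full-order evaluations made during the optimization.

We ask how far this proposal can go. A learning method needs a class of hypotheses, so we give it a \emph{dictionary} of $J$ biasing densities. These may come from uncertified surrogates or from the discretization of a parametric family of regions, and $J$ may be exponentially large. We assume only that some member has second moment at most $V$, in the sense of \eqref{eq:V} below, for the risk region of $\zs$.

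\subsection{Contributions and related works}
Our main result (Theorem \ref{thm:minimax}) identifies the best worst-case error. For $\alpha\le1/2$, $V\ge4$ and $M,J\ge1/\alpha$, the optimal bound on $\E\|\zh-\zs\|^2$, valid for all such dictionaries and losses, is $(C_f/\mu_f)^2\mathcal R$ up to universal constants, where
\begin{equation}\label{eq:rate}
\mathcal R:=\min\left\{\frac1{\alpha M},\ \frac VM+\frac{\log J}{(\alpha M)^2\,\log\!\big(e+\frac{\log J}{\alpha^2VM}\big)}\right\}.
\end{equation}
The term $V/M$ is the Monte Carlo error of the best density. To first order and up to a constant, one thus needs neither a certificate nor a good density along the path of the iterates. The other summand is the price of learning. It decays as the square of the plain rate $1/(\alpha M)$, and no algorithm avoids it.

A consequence is easy to compare with \cite{PV}. Suppose that the risk region of $\zs$ lies in an unknown set of probability at most $2\alpha$, taken from a known class of Vapnik--Chervonenkis (VC) dimension $d\ge4$. For $\epsilon$ small compared with $d^{-1/2}$, the worst-case number of evaluations needed for a root mean square error $\epsilon C_f/\mu_f$ is
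\[
\frac1{\epsilon^2}+\frac{\sqrt d}{\alpha\,\epsilon},
\]
up to constants and a logarithmic factor in the second term (Corollary \ref{cor:vc}). On the examples that give the lower bound, one exact ROM removes the second term.

With samples from $\rho$ alone, Levy et al.\ \cite{LCDS} show that about $\alpha^{-1}\epsilon^{-2}$ evaluations are necessary and sufficient for an objective gap $\epsilon$ with convex Lipschitz losses. The methods in \cite{CLJK,CH,AKLMU} adapt the sampling distribution without a surrogate. They keep one weight for each scenario of a finite set, and do not learn within a class of densities.

Adaptation within a parametric class is studied in \cite{BFP,HJLF,AVLJ}. The closest result is that of Aolaritei et al.\ \cite{AVLJ}, who attain the asymptotic variance of the best proposal at the optimum, for finite-dimensional objectives that are twice differentiable there. They obtain the sharp asymptotic constant, which we do not. A central limit theorem does not say, however, how large $M$ must be in terms of $\alpha$ and of the size of the class, and this is what \eqref{eq:rate} settles. Finite-sample guarantees for mixtures of $J$ distributions are due to Borsos et al.\ \cite{BCLK}. They bound the cumulative excess second moment by $\widetilde O(J^{3/8}M^{4/5})$, relative to the best mixture for the whole trajectory. We lose a constant factor, but compare with the best density at $\zs$ alone, and the corresponding excess is logarithmic in $J$ and bounded in $M$.

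Several ingredients of our algorithm are known. Defensive mixtures come from \cite{Hes,OZ}. The mixture weights follow the Soft-Bayes update \cite{OLL}, with a rate that depends on the sample. The truncated step is of passive-aggressive type \cite{CDKSS,KL}, and Asi and Duchi \cite{AD} showed that stochastic proximal steps can be analyzed through the noise at the optimum. The new point is that the two updates can be coupled through one pointwise inequality (Lemma \ref{lem:step}). The lower bound adapts the classical argument with randomly signed bumps \cite{Nov}, placed on a rare event as in \cite{LCDS}.

Section \ref{sec:setting} fixes the model and describes the difficulties. Section \ref{sec:alg} presents the algorithm and proves an oracle inequality. Section \ref{sec:lower} constructs the hard examples and derives \eqref{eq:rate}.

\section{Problem setting}\label{sec:setting}
An \emph{evaluation} returns $f(z,\xi)$ and $\nabla f(z,\xi)$ at a chosen pair $(z,\xi)\in\C\times\Gamma$. An \emph{algorithm} knows $\C,\rho,\beta,\mu_f,C_f$ and the dictionary. It makes at most $M$ evaluations, chosen adaptively and possibly at random, and returns a point $\zh$. All other operations are free.

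\begin{ass}\label{ass:f}
The maps $f$ and $\nabla f$ are measurable, and $f(z,\cdot)$ is integrable for every $z\in\C$. For all $z,z'\in\C$ and $\xi\in\Gamma$,
\[
f(z',\xi)\ge f(z,\xi)+(\nabla f(z,\xi),z'-z)+\frac{\mu_f}2\|z'-z\|^2,\qquad \|\nabla f(z,\xi)\|\le C_f .
\]
\end{ass}
This is \cite[Assumption 2]{PV} without twice differentiability or an upper bound on the Hessian; $\nabla f$ may be a subgradient. After multiplying $z$ by $\mu_f/C_f$ and $f$ by $\mu_f/C_f^2$, we may take $\mu_f=C_f=1$. All algorithms, intermediate results and proofs use these units. Then $f(\cdot,\xi)$ is $1$-Lipschitz, and $\C$ has diameter at most $2$.

\subsection{Conditional Value-at-Risk and biasing densities}
For an integrable random variable $X$ one has \cite{RU,SDR}
\begin{equation}\label{eq:dual}
\Cvar[X]=\min_{t\in\R}\Big\{t+\frac1\alpha\E_\rho[(X-t)^+]\Big\}
=\max\big\{\E_\rho[qX]:\ 0\le q\le1/\alpha,\ \E_\rho[q]=1\big\},
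\end{equation}
and the minimum is attained at the $\beta$ quantile of $X$. The set $\C$ is weakly compact, and the set of admissible $q$ is convex and weak$^*$ compact. The function $\E_\rho[qf(z,\cdot)]$ is convex and weakly lower semicontinuous in $z$, and linear and weak$^*$ continuous in $q$. By the minimax theorem \cite{Sion}, it has a saddle point $(\zs,\qs)$. We fix any such $\qs$ and set
\[
Y:=f(\zs,\cdot),\qquad t^\star:=\mathrm{VaR}_\beta[Y],\qquad G^\star:=\{Y\ge t^\star\}.
\]
Equality in \eqref{eq:dual} forces $\qs=1/\alpha$ a.e.\ on $\{Y>t^\star\}$ and $\qs=0$ a.e.\ on $\{Y<t^\star\}$. In particular, $\qs=\one_{G^\star}/\alpha$ if $Y$ has no atom at $t^\star$. Since $\zs$ minimizes a $1$-strongly convex function,
\begin{equation}\label{eq:growth}
\E_\rho[\qs(f(z,\cdot)-Y)]\ge\tfrac12\|z-\zs\|^2,\qquad z\in\C .
\end{equation}

We write a biasing density as $r\rho$, with $r:\Gamma\to[0,\infty)$ and $\E_\rho[r]=1$, and call $r$ a density as well. Its \emph{second moment} is
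\begin{equation}\label{eq:V}
V(r):=\E_\rho\big[(\qs)^2/r\big]\in[1,\infty],
\end{equation}
with $0/0:=0$. Thus $C_f^2V(r)$ bounds the second moment of the importance sampling gradient at $\zs$. Plain sampling has $V(1)\le1/\alpha$. If $H\supset G^\star$ has probability $w$, the density $r=\one_H/w$, which is of the form used in \cite{PV}, has $V(r)\le w/\alpha$.

\subsection{Challenges in the absence of a reduced-order model}
There are three difficulties. First, a uniform mixture of the dictionary can multiply the second moment by $J$, and the members are too many to be tried one by one. Second, $V(r)$ refers to the unknown point $\zs$. The risk regions of the iterates may be badly covered by every member, so that they both increase the variance and mislead the learner. Third, the expression minimized in \eqref{eq:dual} need not be strongly convex in $t$. An empirical quantile of $M$ plain samples has a relative error of order $(\alpha M)^{-1/2}$ in its tail probability, which is too large for \eqref{eq:rate}.

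\section{An importance sampling algorithm that learns its biasing density}\label{sec:alg}
Let $\{r_j\}$ be a finite dictionary with prior weights $\pi_j>0$, $\sum_j\pi_j=1$, and let $z_0\in\C$. We fix
\[
\kappa:=2^{-14},\qquad \Lambda:=2^{17}\kappa^{-3},
\]
and make no attempt to optimize these values. The letter $c$ denotes positive universal constants that may change from line to line.

\subsection{Construction of the biasing density}
Alg.~\ref{alg:inner} is a stochastic gradient method in $(z,t)$, in which the threshold $t$ is tied to an \emph{anchor} $\tau$. The variable $y$ is a running average of the sample weights, and should be close to $1$ when the anchor is good. The projection onto $\C$ is denoted by $\mathcal P$.

\begin{algorithm}[ht]
\caption{$\mathrm{Run}(\tau,n)$}\label{alg:inner}
\begin{algorithmic}[1]
\State $z\gets z_0$, $y\gets1$, and $a_j\gets\pi_j$ for all $j$.
\For{$s=8,\dots,n+7$}
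\State $\eta\gets4/s$, \ $t\gets\tau+\Lambda(y-1)$, \ $p\gets\sum_ja_j(1+r_j)/2$.
\State Draw $\xi$ from $p\rho$ and evaluate $f(z,\xi)$, $\nabla f(z,\xi)$.
\State $\displaystyle\omega\gets\min\Big\{\frac1{\alpha p(\xi)},\ \frac{(f(z,\xi)-t)^+}{(1+\Lambda)\eta}\Big\}$, \ $\gamma\gets(\alpha\omega)^2/8$.
\State $z\gets\mathcal P(z-\eta\omega\nabla f(z,\xi))$, \ $y\gets(1-\eta)y+\eta\omega$.
\State $\displaystyle a_j\gets a_j\Big(1-\gamma+\gamma\,\frac{1+r_j(\xi)}{2p(\xi)}\Big)$ for all $j$.
\EndFor
\State \textbf{return} $(\zh,\bh):=(z,\,y-1)$.
\end{algorithmic}
\end{algorithm}

Since $p\ge1/2$, we have $\gamma\le1/2$. Hence the $a_j$ stay positive, and they sum to one. A sample receives the usual weight $1/(\alpha p)$ only if it exceeds the threshold by a margin proportional to that weight. The same truncated weight sets the rate at which the mixture learns.

\subsection{The algorithm}
Alg.~\ref{alg:outer} doubles the sample size at each stage and improves the anchor. Given an anchor $\tau$ and the output $(\zh,\bh)$ of $\mathrm{Run}(\tau,n)$, it forms a set $T$ of \emph{candidates} as follows.

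If $\bh=0$, let $T=\{\tau\}$. Otherwise set
\[
\tau':=\tau+(1+\kappa)\Lambda\bh,\qquad m:=\lceil\kappa|\bh|\alpha n\rceil,
\]
and evaluate $f(\zh,\cdot)$ at $n$ independent samples from $\rho$. Keep the values strictly above $\tau'$ if $\bh>0$, and those strictly below $\tau'$ if $\bh<0$. Rank them, with multiplicity, by increasing distance from $\tau'$. Then $T$ consists of $\tau$, $\tau'$ and the values of ranks $m,2m,\dots,(3/\kappa)m$, as far as they exist. In all cases $|T|\le4/\kappa$.

\begin{algorithm}[ht]
\caption{Importance sampling with a learned density}\label{alg:outer}
\begin{algorithmic}[1]
\State $\tau_0\gets0$, $\zh\gets z_0$.
\For{$k=0,1,\dots$, as long as $20\cdot2^k/\kappa\le M$,}
\State $n\gets2^k$, \ $(\zh,\bh)\gets\mathrm{Run}(\tau_k,n)$.
\State Form the candidate set $T$ from $(\tau_k,\zh,\bh)$.
\State For $\tau\in T$ and $0\le i\le k$, let $\bh_i(\tau)$ be the second output of an independent $\mathrm{Run}(\tau,n/2^i)$.
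\State Let $\tau_{k+1}$ minimize $S(\tau):=\max_{0\le i\le k}4^{-i}|\bh_i(\tau)|$ over $T$.
\EndFor
\State \textbf{return} $\zh$.
\end{algorithmic}
\end{algorithm}

A stage takes at most $2n+2n|T|\le10n/\kappa$ evaluations, so the budget $M$ is respected.

\subsection{Convergence analysis}
Throughout this subsection we fix an index $j$ with $V(r_j)<\infty$ and a number $K\ge16$. Neither is used by the algorithm. We set
\[
\sigma_n^2:=\frac{K\,V(r_j)}n+\frac1{(\alpha n)^2}\Big(1+\frac{\log(1/\pi_j)}{\log K}\Big),
\]
so that $\sigma_n\ge1/(\alpha n)$ and $\sigma_n\le2\sigma_{2n}$.

The first lemma is the core of the argument. It compares the progress of one step with the progress that another density would allow, and charges any shortfall to the growth of that density's weight.

\begin{lem}\label{lem:step}
Let $\lambda>0$, $v\in\R$, $p\ge1/2$, $\bar r\ge0$ and $q\in[0,1/\alpha]$ be numbers. Set
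\[
\omega=\min\Big\{\frac1{\alpha p},\frac{v^+}\lambda\Big\},\quad
\gamma=\frac{(\alpha\omega)^2}8,\quad
\ell=\log\Big(1-\gamma+\gamma\frac{\bar r}p\Big),\quad
\tilde p=\frac{\bar r}K+\frac14 .
\]
Then
\[
\Delta:=\frac1p\Big(qv-\frac{\lambda q^2}{2\tilde p}\Big)-\Big(\omega v-\frac{\lambda\omega^2}2\Big)\le\frac{4\lambda}{\alpha^2}\,\frac{\ell}{\log K}.
\]
\end{lem}
\begin{pf}
The number $\omega$ maximizes $x\mapsto xv-\lambda x^2/2$ over $[0,1/(\alpha p)]$, and this interval contains $q/p$. Comparing the two points gives $\Delta\le\lambda q^2/(2p^2)\le2\lambda/\alpha^2$. The optimality condition reads $(q/p-\omega)(v-\lambda\omega)\le0$. Together with $q^2/(2\tilde p)\ge\omega q-\omega^2\tilde p/2$, it yields
\[
\Delta\le\frac qp(v-\lambda\omega)+\frac{\lambda\omega^2\tilde p}{2p}-\omega v+\frac{\lambda\omega^2}2
\le\frac{\lambda\omega^2}2\Big(\frac{\tilde p}p-1\Big)
\le\frac{4\lambda}{\alpha^2}\,\gamma\Big(\frac{\bar r}{Kp}-\frac12\Big).
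\]
Put $u:=\gamma(\bar r/p-1)$, so that $\ell=\log(1+u)$ and $u\ge-\gamma\ge-1/2$. The two bounds give
\[
\frac{\alpha^2\Delta}{4\lambda}\le\min\Big\{\frac uK-\gamma\Big(\frac12-\frac1K\Big),\ \frac12\Big\}.
\]
If $u\ge0$, the right side is at most $\min\{u/K,1\}$, and concavity gives $\log(1+u)\ge\min\{u/K,1\}\log(1+K)$. If $u<0$, the right side is at most $u/2$, because $-\gamma\le u$. Concavity on $[-1/2,0]$ and $K\ge16$ then give $\log(1+u)\ge u\log4\ge(u/2)\log K$. \qed
\end{pf}

To measure the quality of an anchor $\tau$, define
\[
t_\tau:=\operatorname*{argmin}_{t\in\R}\Big\{t+\frac1\alpha\E_\rho[(Y-t)^+]+\frac{(t-\tau)^2}{2\Lambda}\Big\},\qquad b(\tau):=\frac{t_\tau-\tau}\Lambda .
\]
The optimality condition is
\begin{equation}\label{eq:level}
\PP(Y>t_\tau)\le\alpha(1+b(\tau))\le\PP(Y\ge t_\tau).
\end{equation}
Thus $b(\tau)$ is a relative error in the tail probability, and $|b(\tau)|\le1/\alpha$. The function $b$ is $(1/\Lambda)$-Lipschitz, because the identity minus a proximal map is nonexpansive.

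\begin{prop}\label{prop:inner}
For every $\tau\in\R$ and $n\ge1$, the output of $\mathrm{Run}(\tau,n)$ satisfies
\[
\E\big[\|\zh-\zs\|^2+\Lambda(\bh-b(\tau))^2\big]\le9\,b(\tau)^2+c\,\sigma_n^2 .
\]
\end{prop}
\begin{pf}
Write $b=b(\tau)$ and $y_\tau=1+b$. We first choose $q:\Gamma\to[0,1/\alpha]$ such that
\begin{equation}\label{eq:q}
q=1/\alpha\text{ on }\{Y>t_\tau\},\quad q=0\text{ on }\{Y<t_\tau\},\quad \E_\rho[q]=y_\tau,\quad \E_\rho|q-\qs|=|b| .
\end{equation}
If $t_\tau\ne t^\star$, then \eqref{eq:level} allows us to meet the first three conditions with $q$ constant on $\{Y=t_\tau\}$. If $t_\tau=t^\star$, we meet them with a convex combination of $\qs$ and either $\one_{\{Y\ge t^\star\}}/\alpha$ or $\one_{\{Y>t^\star\}}/\alpha$, according to the sign of $b$. In each case $q-\qs$ has constant sign, which gives the fourth condition. By \eqref{eq:growth} and the Lipschitz bound,
\begin{equation}\label{eq:growth2}
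\E_\rho[q(f(z,\cdot)-Y)]\ge\tfrac12\|z-\zs\|^2-|b|\,\|z-\zs\|\ge\tfrac14\|z-\zs\|^2-b^2 .
\end{equation}
Let $\bar r=(1+r_j)/2$, $\tilde p=\bar r/K+1/4$ and $\widetilde V=\E_\rho[q^2/\tilde p]$. We have $\tilde p\ge\max\{r_j/(2K),1/4\}$ and $\E_\rho[\tilde p]\le1$. The Cauchy--Schwarz inequality and $q^2\le2(\qs)^2+2(q-\qs)^2$ give
\begin{equation}\label{eq:Vt}
y_\tau^2\le\widetilde V\le4KV(r_j)+8|b|/\alpha .
\end{equation}

Now consider one step, leading from $(z,y)$ to $(z',y')$. By convexity,
\[
\|z'-\zs\|^2\le\|z-\zs\|^2-2\eta\omega\,(f(z,\xi)-Y(\xi))+\eta^2\omega^2 .
\]
Since $y,\omega\ge0$, we have $(y-\omega)^2\le2(y-y_\tau)^2+2y_\tau^2+\omega^2$. Using also $\eta\le1/2$, we get
\[
(y'-y_\tau)^2\le(1-\eta)(y-y_\tau)^2+2\eta(y-y_\tau)(\omega-y_\tau)+\eta^2(\omega^2+2y_\tau^2).
\]
Let $D_s=\|z-\zs\|^2+\Lambda(y-y_\tau)^2$ at the start of step $s$. Put $\lambda=(1+\Lambda)\eta$, $v=f(z,\xi)-t$ and $v_\tau=Y(\xi)-t_\tau$. As $t-t_\tau=\Lambda(y-y_\tau)$, the two estimates combine into
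\[
D_{s+1}\le D_s-\eta\Lambda(y-y_\tau)^2-2\eta(t-t_\tau)y_\tau+2\Lambda\eta^2y_\tau^2
+2\eta\Big[\omega v_\tau-\Big(\omega v-\frac{\lambda\omega^2}2\Big)\Big].
\]
By \eqref{eq:q} and $0\le\omega p\le1/\alpha$, we have $\omega v_\tau\le qv_\tau/p$, all functions being evaluated at $\xi$. Let $\ell_s$ be the increment of $\log a_j$ in this step. Lemma \ref{lem:step} bounds the square bracket by
\[
-\frac qp(v-v_\tau)+\frac{\lambda q^2}{2p\tilde p}+\frac{4\lambda\ell_s}{\alpha^2\log K}.
\]
Given the past, $\xi$ has density $p\rho$. The first two terms therefore have conditional mean
\[
-\E_\rho[q(f(z,\cdot)-Y)]+(t-t_\tau)y_\tau+\lambda\widetilde V/2 .
\]
The terms in $(t-t_\tau)y_\tau$ cancel. With \eqref{eq:growth2} and \eqref{eq:Vt} we obtain
\[
\E D_{s+1}\le\Big(1-\frac\eta2\Big)\E D_s+2\eta b^2+(1+\Lambda)\eta^2\Big(3\widetilde V+\frac{8\,\E\ell_s}{\alpha^2\log K}\Big).
\]
On every path $\ell_s\ge-\log2$ and $\sum_s\ell_s\le\log(1/\pi_j)$, because $a_j\le1$. We multiply by $s^2$, use $s^2(1-2/s)\le(s-1)^2$, and sum over $s=8,\dots,n+7$. This gives
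\[
\E D_{n+8}\le\frac{49D_8}{n^2}+8b^2+c\,\frac{\widetilde V}n+c\,\frac{\log(1/\pi_j)}{(\alpha n)^2\log K}.
\]
It remains to insert $D_8\le4+\Lambda/\alpha^2$ and \eqref{eq:Vt}, and to use $c|b|/(\alpha n)\le b^2+c^2/(2\alpha n)^2$. \qed
\end{pf}

The next two lemmas show that Alg.~\ref{alg:outer} finds an anchor with $|b(\tau)|$ of order $\sigma_n$. Plain samples suffice to form the candidates, because they only have to measure a correction of probability about $\alpha|\bh|$.

\begin{lem}\label{lem:cand}
Fix $\tau,\bh\in\R$ and $\zh\in\C$, and let $\delta:=|\bh-b(\tau)|+\|\zh-\zs\|/\Lambda$. The candidate set satisfies
\[
\E\Big[\min_{t\in T}b(t)^2\Big]\le10\kappa^2b(\tau)^2+4\kappa^{-2}\delta^2+c\,(\alpha n)^{-2}.
\]
\end{lem}
\begin{pf}
If $\delta\ge\kappa|\bh|$, then $|b(\tau)|\le2\delta/\kappa$, and the candidate $\tau$ suffices. Assume $\delta<\kappa|\bh|$, so that $|b(\tau)|\le2|\bh|$. Put $\theta:=2\kappa|\bh|$ and $X:=f(\zh,\cdot)$. Then $|X-Y|\le\|\zh-\zs\|\le\Lambda\theta$. For every $t\in\R$,
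\begin{equation}\label{eq:compare}
\PP(X>t)\le\alpha(1+\theta)\ \Rightarrow\ b(t)\le\theta,\qquad
\PP(X\ge t)\ge\alpha(1-\theta)\ \Rightarrow\ b(t)\ge-\theta .
\end{equation}
Indeed, if $b(t)>\theta$, then \eqref{eq:level} gives $\alpha(1+\theta)<\PP(Y\ge t+\Lambda b(t))\le\PP(X>t)$. The second implication is symmetric.

Suppose that $\bh>0$. Then $\tau'-t_\tau=\Lambda(\kappa\bh+\bh-b(\tau))>\|\zh-\zs\|$, and hence
\[
u_0:=\PP(X>\tau')\le\PP(Y>t_\tau)\le\alpha(1+2\bh).
\]
The Lipschitz property of $b$ gives $b(\tau')\ge b(\tau)-(1+\kappa)\bh\ge-\theta$. If $u_0\le\alpha(1+\theta)$, then \eqref{eq:compare} shows that $|b(\tau')|\le\theta$.

If instead $u_0>\alpha(1+\theta)$, we represent the $n$ sampled values as $Q(U_i)$. Here the $U_i$ are independent and uniform on $(0,1)$, and $Q(u):=\inf\{t:\PP(X>t)\le u\}$. The function $Q$ is nonincreasing, $Q(u)>\tau'$ if and only if $u<u_0$, and
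\[
\PP(X>Q(u))\le u\le\PP(X\ge Q(u)).
\]
Let $N_1$ and $N_2$ count the $U_i$ in $(\alpha,\alpha(1+\theta))$ and in $(\alpha,u_0)$, respectively. With $\nu:=\kappa|\bh|\alpha n$, these are binomial variables with $\E N_1=2\nu$ and $\E N_2\le2\nu/\kappa$. By Chebyshev's inequality, $N_1\ge\nu$ and $N_2\le3\nu/\kappa$ outside an event of probability at most $4/\nu$. When both hold, the points counted by $N_1$ occupy at least $m=\lceil\nu\rceil$ consecutive ranks, none larger than $3m/\kappa$. One of them thus gives a candidate $t$, and $|b(t)|\le\theta$ by \eqref{eq:compare}.

For $\bh<0$ the argument is the same, with $u_0:=\PP(X\ge\tau')\ge\alpha(1-2|\bh|)$ and the intervals $(\alpha(1-\theta),\alpha)\subset(u_0,\alpha)$. Using the candidate $\tau$ on the exceptional event, we find in both cases
\[
\E\Big[\min_{t\in T}b(t)^2\Big]\le4\kappa^2\bh^2+\frac{16|\bh|}{\kappa\alpha n}\le5\kappa^2\bh^2+\frac{64}{\kappa^4(\alpha n)^2}.
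\]
The claim follows from $\bh^2\le2b(\tau)^2+2\delta^2$. \qed
\end{pf}

Some candidates may be very poor, so a small constant probability of selecting one would not be enough. The shorter runs in the score $S$ make this probability decrease with the error of the candidate.

\begin{lem}\label{lem:select}
In stage $k$, with $n=2^k$ and conditionally on everything up to the formation of $T$,
\[
\E\big[b(\tau_{k+1})^2\big]\le|T|\Big(16\min_{t\in T}b(t)^2+c\,\sigma_n^2\Big).
\]
\end{lem}
\begin{pf}
Fix $\tau\in T$ and write $b=b(\tau)$. Since $9/\Lambda\le1/128$ and $\sigma_{n/2^i}\le2^i\sigma_n$, Proposition \ref{prop:inner} gives a universal $c_1\ge1$ such that
\begin{equation}\label{eq:bi}
\E(\bh_i(\tau)-b)^2\le\frac{b^2}{128}+\frac{4^ic_1^2\sigma_n^2}{32},\qquad0\le i\le k.
\end{equation}
Consequently,
\begin{equation}\label{eq:S1}
\E S(\tau)^2\le\sum_{i=0}^k16^{-i}\,\E\bh_i(\tau)^2\le4b^2+c\,\sigma_n^2 .
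\end{equation}
Given $x\ge0$, let $\bar x=\max\{x,c_1\sigma_n\}$, and let $I$ be the least integer $I\ge0$ with $4^I\bar x>|b|/2$. For $i<I$ we have $4^ic_1\sigma_n\le|b|/2$. Since $\sigma_n\ge1/(\alpha n)$ and $|b|\le1/\alpha$, this forces $i\le k$. It also makes the right side of \eqref{eq:bi} at most $b^2/64$, so $|\bh_i(\tau)|\le|b|/2$ has probability at most $1/16$. If $S(\tau)\le x$, all these $I$ independent events occur. Therefore
\begin{equation}\label{eq:S2}
b^2\,\PP(S(\tau)\le x)\le16^{-I}b^2\le4\bar x^2\le4x^2+c\,\sigma_n^2 .
\end{equation}
Let $\tau^\circ$ minimize $|b|$ over $T$. Another candidate $\tau$ is selected only if $S(\tau)\le S(\tau^\circ)$, and the two scores are independent. By \eqref{eq:S2} and \eqref{eq:S1}, it contributes at most $16b(\tau^\circ)^2+c\sigma_n^2$ to the expectation. The candidate $\tau^\circ$ contributes at most $b(\tau^\circ)^2$. \qed
\end{pf}

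We can now prove the oracle inequality.

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass:f} hold, and let $0<\alpha<1$ and $M\ge1$. Alg.~\ref{alg:outer} makes at most $M$ evaluations. For every $j$ and every $K\ge16$, its output satisfies
\[
\E\|\zh-\zs\|^2\le c\,\frac{C_f^2}{\mu_f^2}\left[\frac{K\,V(r_j)}M+\frac1{(\alpha M)^2}\Big(1+\frac{\log(1/\pi_j)}{\log K}\Big)\right].
\]
\end{thm}
\begin{pf}
Let $E_k=\E[b(\tau_k)^2]$ and $n=2^k$. By Proposition \ref{prop:inner}, the quantity $\delta$ of stage $k$ satisfies $\E\delta^2\le18E_k/\Lambda+c\sigma_n^2$. Lemmas \ref{lem:cand} and \ref{lem:select} and the values of $\kappa$ and $\Lambda$ give
\[
E_{k+1}\le\frac{64}\kappa\Big(10\kappa^2+\frac{72}{\kappa^2\Lambda}\Big)E_k+c_2\sigma_n^2\le\frac18E_k+c_2\sigma_n^2
\]
for a universal $c_2\ge1$. Since $E_0\le\alpha^{-2}\le\sigma_1^2$ and $\sigma_n^2\le4\sigma_{2n}^2$, induction yields $E_k\le8c_2\sigma_{2^k}^2$. The last stage has $2^k>\kappa M/40$, so Proposition \ref{prop:inner} gives $\E\|\zh-\zs\|^2\le c\sigma_M^2$. If no stage is run, then $M<20/\kappa$, and the claim follows from $\|z_0-\zs\|\le2$. \qed
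\end{pf}

\begin{rmk}
Theorem \ref{thm:upper} concerns the unsmoothed problem \eqref{eq:model}. It allows atoms and gaps in the distribution of the loss, and needs no bound on its range. As in \cite{PV}, the error is the distance to $\zs$; we do not claim a sharp rate for the objective gap.
\end{rmk}

\section{Lower bounds and the optimal rate}\label{sec:lower}

\subsection{A family of quadratic examples}
Since $\xi$ has a density, there is a measurable map $\Gamma\to[0,1)$ under which $\xi$ becomes uniform. All objects below depend on $\xi$ through this map only. We may therefore take $\Gamma=[0,1)$ and $\rho=1$.

Let $\alpha\le1/2$. Let $k,h$ be positive integers and $m>0$ a number such that
\begin{equation}\label{eq:param}
kh\le16M,\qquad m\le\frac1{64M},\qquad km\le\frac\alpha2 .
\end{equation}
Let $n$ be the least multiple of $h$ with $kn\ge16M$. Then $W:=knm\le32Mm\le1/2$. Divide $[1-W,1)$ into $k$ equal \emph{blocks}, each block into $h$ equal \emph{groups}, and each group into $n/h$ intervals of length $m$, called \emph{cells}. Choose one cell $I_i$ in each block and signs $s_i\in\{-1,1\}$. On $\C=[-1/2,1/2]$ define
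\begin{equation}\label{eq:hard}
f(z,\xi):=\frac{z^2}2-\xi+\sum_{i=1}^k\one_{I_i}(\xi)\Big(2-\frac{s_iz}2\Big).
\end{equation}
Assumption \ref{ass:f} holds with $\mu_f=C_f=1$, and the second derivative in $z$ equals $1$. The dictionary has $h^k$ members. For each union $U$ of one group from every block, it contains
\[
r_U:=\frac1{2\alpha}\one_{[0,\alpha)}+\frac h{2W}\one_U .
\]

\begin{prop}\label{prop:hard}
Every loss \eqref{eq:hard} satisfies
\[
\min_UV(r_U)\le2+\frac{64Mkm^2}{\alpha^2h}.
\]
For every algorithm with at most $M$ evaluations, one of these losses has $\E|\zh-\zs|^2\ge km^2/(8\alpha^2)$. This remains true if an evaluation at $\xi$ reveals the whole function $f(\cdot,\xi)$.
\end{prop}
\begin{pf}
The function $f(z,\xi)-z^2/2$ is at least $3/4$ on the chosen cells, and equals $-\xi$ elsewhere. The risk region is thus the same for all $z$. The objective is the mean of $f$ over this region, and
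\[
G^\star=[0,\alpha-km]\cup\bigcup_{i=1}^kI_i,\qquad\qs=\frac{\one_{G^\star}}\alpha,\qquad\zs=\frac m{2\alpha}\sum_{i=1}^ks_i\in\Big[-\frac14,\frac14\Big].
\]
If $U$ contains all chosen cells, then $V(r_U)\le2+2kmW/(\alpha^2h)$. This proves the first claim.

Draw all cells and signs independently and uniformly. It suffices to bound the average error, and we may fix the internal randomness of the algorithm. Consider block $i$ and condition on the choices in the other blocks. Until an evaluation falls in $I_i$, the algorithm behaves as it would if the $i$th summand of \eqref{eq:hard} were absent. Its first $\lfloor n/4\rfloor$ evaluations in block $i$ therefore hit $I_i$ with probability at most $1/4$. At most $4M/n\le k/4$ blocks receive more than $n/4$ evaluations. Hence the expected number of chosen cells that are never hit is at least $k/2$.

Changing the signs of these cells changes no answer. Given the chosen cells and all answers, those signs are therefore independent and uniform. Each adds $m^2/(4\alpha^2)$ to the conditional variance of $\zs$, and the average error is at least $(k/2)\,m^2/(4\alpha^2)$. \qed
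\end{pf}

\begin{rmk}\label{rmk:rom}
An exact ROM at the single point $z=0$ reveals $G^\star$. The average of $-\nabla f(0,\xi)$ over $M$ samples from $\rho$ conditioned on $G^\star$ then estimates $\zs$ without bias, with variance at most $1/(4M)$. Any larger error on \eqref{eq:hard} is due to not knowing the risk region.
\end{rmk}

\subsection{Comparison of the upper and lower bounds}

\begin{thm}\label{thm:minimax}
Let $\alpha\le1/2$ and $V\ge4$, let $M,J\ge1/\alpha$ be integers, and let $\mathcal R$ be given by \eqref{eq:rate}. Call a loss admissible for a dictionary $\{r_j\}$ if it satisfies Assumption \ref{ass:f} and $\min_jV(r_j)\le V$.
\begin{enumerate}
\item[(a)] For every $\C$, $\rho$ and dictionary of at most $J$ densities, there is an algorithm, independent of $V$, that makes at most $M$ evaluations and has $\E\|\zh-\zs\|^2\le c\,(C_f/\mu_f)^2\,\mathcal R$ for all admissible losses.
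\item[(b)] For every $\rho$, there are an interval $\C\subset\R$ and a dictionary of at most $J$ densities such that every algorithm with at most $M$ evaluations has $\E|\zh-\zs|^2\ge2^{-17}(C_f/\mu_f)^2\,\mathcal R$ for some admissible loss that is quadratic in $z$.
\end{enumerate}
\end{thm}
\begin{pf}
Put $L=\log J$, $A=\alpha^2VM$ and $B=L/\log(e+L/A)$, so that
\[
\mathcal R=\frac{\min\{\alpha M,\ A+B\}}{(\alpha M)^2}.
\]
The hypotheses give $J\ge2$ and $JA\ge1$. Hence $e+L/A\le e+J\log J\le J^3$, and $B\ge1/3$.

(a) Add the density $r_0=1$ with prior weight $1/2$, and share the remaining weight equally. Theorem \ref{thm:upper} with $j=0$ and $K=16$ gives the bound $c/(\alpha M)$. Now apply it to the best member of the dictionary, with $K=16\sqrt{e+x}$ and $x=L/A$. Since $\sqrt x\le1+2x/\log(e+x)$, we have $KA\le c(A+B)$. Moreover $1+\log(2J)/\log K\le cB$. This gives the bound $c(A+B)/(\alpha M)^2$.

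(b) We apply Proposition \ref{prop:hard} with two choices of parameters. First let $V'=\min\{V,1/\alpha\}\in[2,M]$ and
\begin{equation}\label{eq:choice1}
h=1,\qquad m=\frac{\alpha V'}{64M},\qquad k=\Big\lfloor\frac{32M}{V'}\Big\rfloor .
\end{equation}
Then \eqref{eq:param} holds, and the second moment is at most $2+V'/2\le V$. As $k\ge16M/V'$, the error is at least
\[
2^{-11}\frac{V'}M=2^{-11}\frac{\min\{\alpha M,A\}}{(\alpha M)^2}.
\]
Next let
\[
k=\max\big\{1,\lfloor\min\{\alpha M,B\}\rfloor\big\},\qquad h=\lceil k/A\rceil,\qquad m=\frac1{64M}.
\]
Since $k\le\alpha M$, we have $kh\le k+k^2/A\le2M$, and \eqref{eq:param} holds. If $B\ge1$, then $k\le B\le L$, so $h^k\le(e+L/A)^B=J$. If $B<1$, then $h^k=\lceil1/A\rceil\le J$. The second moment is at most $2+kV/(64Ah)\le V$, and the error is at least
\[
2^{-15}\frac k{(\alpha M)^2}\ge2^{-16}\frac{\min\{\alpha M,B\}}{(\alpha M)^2}.
\]
The larger of the two lower bounds is at least $2^{-17}\mathcal R$. \qed
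\end{pf}

We finally turn to enclosures of the risk region. In \cite{PV} an enclosure is supplied at every iterate. Here it only has to exist, at $\zs$, within a known class. Examples are half-spaces, with VC dimension $N+1$, and superlevel sets of quadratic polynomials, with VC dimension at most $(N+1)(N+2)/2$.

\begin{cor}\label{cor:vc}
Let $\Hc$ be a known class of measurable sets of probability at most $w$, with VC dimension at most $d$, and let $M\ge d\ge1$. There is an algorithm with at most $M$ evaluations such that
\[
\E\|\zh-\zs\|^2\le c\,\frac{C_f^2}{\mu_f^2}\left[\frac w{\alpha M}+\frac{d\log(eM/d)}{(\alpha M)^2}\right]
\]
whenever Assumption \ref{ass:f} holds and $G^\star$ is contained in some member of $\Hc$. Conversely, if $d\ge4$, $2\alpha\le w\le1$ and $M\ge d/\alpha$, there is such a class for which every algorithm with at most $M$ evaluations has
\[
\E\|\zh-\zs\|^2\ge c'\,\frac{C_f^2}{\mu_f^2}\left[\frac w{\alpha M}+\frac d{(\alpha M)^2}\right]
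\]
for some such loss, where $c'>0$ is universal.
\end{cor}
\begin{pf}
Haussler's theorem \cite{Hau} states that, for any probability measure and $0<\zeta\le1$, a class of VC dimension at most $d$ contains at most $e(d+1)(2e/\zeta)^d$ sets whose pairwise symmetric differences have probability at least $\zeta$. Take a maximal such family with $\zeta=d/M$. For each member $H$, put $r_H=(1+\one_H/\PP(H))/2$ in the dictionary, or $r_H=1$ if $\PP(H)=0$. Then $\log J\le c\,d\log(eM/d)$. By maximality, some member has $\PP(G^\star\setminus H)\le d/M$, and so
\[
V(r_H)\le2w\,\E_\rho[(\qs)^2]+\frac2{\alpha^2}\PP(G^\star\setminus H)\le\frac{2w}\alpha+\frac{2d}{\alpha^2M}.
\]
Theorem \ref{thm:upper} with uniform weights and $K=16$ gives the upper bound.

For the converse, let $\Hc$ consist of the unions of at most $\lfloor d/2\rfloor$ intervals with total length at most $w$. Its VC dimension is at most $d$. Use \eqref{eq:choice1} with $V'=w/\alpha$. Then $W\le w/2$ and $G^\star\subset[0,\alpha)\cup[1-W,1)\in\Hc$, and the error is at least $2^{-11}w/(\alpha M)$. Next take $h=1$, $m=1/(64M)$ and $k=\lfloor d/2\rfloor-1\ge d/5$. Then \eqref{eq:param} holds, $G^\star\in\Hc$, and the error is at least $2^{-15}k/(\alpha M)^2$. \qed
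\end{pf}

\section{Conclusions}
For strongly convex losses with bounded gradients, the biasing density can be learned from full-order evaluations alone. The leading error term is, up to a constant, that of the density best suited to the minimizer. The worst-case price of learning is the second-order term in \eqref{eq:rate}. For enclosures of probability $2\alpha$ from a class of VC dimension $d$, this term stops dominating once $M$ reaches $d/\alpha^2$, up to a logarithm. For $d/\alpha\le M\ll d/\alpha^2$, Remark \ref{rmk:rom} shows that a ROM can achieve an accuracy that no method based only on evaluations can guarantee.

Two limitations remain. Alg.~\ref{alg:outer} has very large constants and updates $J$ weights per evaluation, so it establishes the rate but is not a practical method as it stands. The lower bounds use losses that are discontinuous in $\xi$. They do not exclude faster rates under quantitative smoothness in a few random parameters, as in the experiments of \cite{PV}.

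\begin{thebibliography}{99}
\bibitem{PV} S.~Pieraccini, T.~Vanzan, An adaptive importance sampling algorithm for risk-averse optimization, arXiv:2502.10084 (2025).
\bibitem{HKTW} M.~Heinkenschloss, B.~Kramer, T.~Takhtaganov, K.~Willcox, Conditional-value-at-risk estimation via reduced-order models, SIAM/ASA J. Uncertain. Quantif. 6 (2018).
\bibitem{LCDS} D.~Levy, Y.~Carmon, J.~C.~Duchi, A.~Sidford, Large-scale methods for distributionally robust optimization, NeurIPS (2020).
\bibitem{CLJK} S.~Curi, K.~Y.~Levy, S.~Jegelka, A.~Krause, Adaptive sampling for stochastic risk-averse learning, NeurIPS (2020).
\bibitem{CH} Y.~Carmon, D.~Hausler, Distributionally robust optimization via ball oracle acceleration, NeurIPS (2022).
\bibitem{AKLMU} W.~Asness, B.~Keith, B.~Lazarov, A.~Malandii, S.~Uryasev, Exponential adaptive smoothing and importance sampling for optimization of the conditional value-at-risk, arXiv:2606.11515 (2026).
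\bibitem{BFP} O.~Bardou, N.~Frikha, G.~Pag\`es, Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling, Monte Carlo Methods Appl. 15 (2009).
\bibitem{HJLF} S.~He, G.~Jiang, H.~Lam, M.~C.~Fu, Adaptive importance sampling for efficient stochastic root finding and quantile estimation, arXiv:2102.10631 (2021).
\bibitem{AVLJ} L.~Aolaritei, B.~P.~G.~Van Parys, H.~Lam, M.~I.~Jordan, Stochastic optimization with optimal importance sampling, arXiv:2504.03560 (2025).
\bibitem{BCLK} Z.~Borsos, S.~Curi, K.~Y.~Levy, A.~Krause, Online variance reduction with mixtures, ICML (2019).
\bibitem{Hes} T.~Hesterberg, Weighted average importance sampling and defensive mixture distributions, Technometrics 37 (1995).
\bibitem{OZ} A.~Owen, Y.~Zhou, Safe and effective importance sampling, J. Amer. Statist. Assoc. 95 (2000).
\bibitem{OLL} L.~Orseau, T.~Lattimore, S.~Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, ALT (2017).
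\bibitem{CDKSS} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, Y.~Singer, Online passive-aggressive algorithms, J. Mach. Learn. Res. 7 (2006).
\bibitem{KL} N.~Karampatziakis, J.~Langford, Online importance weight aware updates, UAI (2011).
\bibitem{AD} H.~Asi, J.~C.~Duchi, Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity, SIAM J. Optim. 29 (2019).
\bibitem{Nov} E.~Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Mathematics 1349, Springer, 1988.
\bibitem{RU} R.~T.~Rockafellar, S.~Uryasev, Conditional value-at-risk for general loss distributions, J. Bank. Finance 26 (2002).
\bibitem{SDR} A.~Shapiro, D.~Dentcheva, A.~Ruszczy\'nski, Lectures on Stochastic Programming: Modeling and Theory, 3rd ed., SIAM, 2021.
\bibitem{Sion} M.~Sion, On general minimax theorems, Pacific J. Math. 8 (1958).
\bibitem{Hau} D.~Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995).
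\end{thebibliography}
\end{document}
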